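# Max-affine regression via calibrated spectral initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent for max-affine regression converges from a good initial estimate with $O(d)$ observations whenever the covariates are sub-Gaussian and anti-concentrated. Whether such an estimate can be computed under these assumptions was left open. We show that it can, for every such design and every ground truth, provided that the covariate distribution can be sampled. For a fixed number of pieces, the method runs in polynomial time and uses $O(d)$ noisy responses, which is the optimal order. To our knowledge this is new even for phase retrieval. Unlabeled covariates are unnecessary when the coordinates are independent. In general, however, no fixed power of $d$ bounds the total sample size needed by efficient statistical query algorithms. The proof rests on a structure theorem: every isotropic sub-Gaussian distribution has an efficiently computable dictionary of polynomially many vectors such that all directions incoherent with it obey a Gaussian *lower* tail bound.

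## 1 Introduction

In max-affine regression, a covariate $x\in\mathbb R^d$ and a response $y$ are related by
$$
y=f_{\beta^\star}(x)+z,\qquad f_\beta(x):=\max_{j\in[k]}\big(\langle x,\theta_j\rangle+b_j\big), \tag{1}
$$
where $\beta_j=[\theta_j;b_j]$ and $z$ is noise. Real phase retrieval and ReLU regression are instances with $k=2$. Given $n$ independent observations, one seeks to minimize the nonconvex loss
$$
\ell(\beta)=\frac1{2n}\sum_{i=1}^n\big(y_i-f_\beta(x_i)\big)^2. \tag{2}
$$

The local theory of (2) covers a broad class of designs. Ghosh et al. [13] analyzed the alternating minimization of Magnani and Boyd [18], and Kim and Lee [16] analyzed gradient descent (GD). Both assume only sub-Gaussianity and anti-concentration, and both need a number of observations linear in $d$. Both also require a starting point near $\beta^\star$.

The spectral method that supplies this point [13] is justified only for Gaussian covariates. Kim and Lee [16, Sections 2 and 5] asked whether it extends to the designs covered by the local theory. This paper answers the question. A direct extension is false, but a spectral method that is first *calibrated* to the design succeeds with the same linear dependence on $d$. Calibration uses no responses.

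### 1.1 Main results

We work in the covariate model of [13, 16], in the isotropic normalization of [13].

**Assumption 1 (Sub-Gaussianity).** $\mathbb Ex=0$, $\mathbb Exx^\top=I$, and $\mathbb Ee^{\langle u,x\rangle}\le e^{\eta^2\|u\|_2^2/2}$ for all $u\in\mathbb R^d$. In particular, $\eta\ge1$.

**Assumption 2 (Anti-concentration).** $\mathbb P\big((\langle v,x\rangle+w)^2\le\epsilon\big)\le(\gamma\epsilon)^\zeta$ for all unit vectors $v$, all $w\in\mathbb R$, and all $\epsilon>0$.

The noise is independent of $x$ and satisfies $\mathbb Ee^{\lambda z}\le e^{\sigma^2\lambda^2/2}$ for all $\lambda$. Its law is unknown. We scale the responses so that $\|\beta_j^\star\|_2\le1$ for all $j$. As in [16], $\pi_{\min}$ is a lower bound on the probability that any given piece attains the maximum, and $\kappa$ is a lower bound on $\min_{j\ne j'}\|\theta_j^\star-\theta_{j'}^\star\|_2$. The algorithms are given $k$ and these bounds, which the informal statements treat as fixed.

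**Theorem 1.1 (Informal).** *Under Assumptions 1 and 2, a polynomial-time algorithm using $O(d)$ observations and $\mathrm{poly}(d)$ unlabeled covariates finds a point from which GD converges linearly to error $\tilde O(\sigma\sqrt{d/n})$. If the coordinates of $x$ are independent, no unlabeled covariates are needed.*

When the measurement ensemble is chosen by the user, the unlabeled covariates can be simulated, and the theorem needs only $O(d)$ measurements. The next result shows that access to the design matters.

**Theorem 1.2 (Informal).** *For every $q$ there are instances satisfying Assumptions 1 and 2, with constants independent of $d$, on which every efficient statistical query algorithm needs tolerance below $d^{-q}$. On these instances, every matrix $\mathbb E[\phi(y)xx^\top]$ is a multiple of the identity.*

Theorem 1.1 comes from a dichotomy. If the current residual has a substantial upper tail, an exponentially weighted covariance matrix reveals a direction of improvement. If it does not, the error in some slope is a direction in which the design has an unusually light tail. Such directions turn out to be scarce.

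**Theorem 1.3 (Informal).** *Under Assumption 1, for every fixed $t\ge1$ one can compute $\mathrm{poly}(d)$ unit vectors with the following property. Every unit vector $v$ with $\mathbb P(\langle v,x\rangle\ge t)<e^{-C\eta^2t^2}$ has inner product at least $c/(\eta^3t)$ with one of them.*

For Rademacher vectors, the signed coordinate vectors play this role [19]. Theorem 1.3 provides a substitute for the coordinate system under arbitrary dependence.

### 1.2 Related work

**Relation to max-affine regression.** For Gaussian covariates, Ghosh et al. [13] combine a spectral step with a low-dimensional search. Gaitonde and Mossel [12] improved the dependence on $k$ for max-linear models. Zhou [23] recently obtained a run time polynomial in both $d$ and $k$ under a separation condition. These global results use Gaussianity. Sparse and difference-of-max-affine models are studied in [14, 15]. We do not compete with [23] in the dependence on $k$. Our aim is the optimal dependence on $d$ under general designs.

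**Relation to phase retrieval.** Eldar and Mendelson [11] showed that $O(d)$ sub-Gaussian small-ball measurements determine the signal stably, but gave no efficient algorithm. The efficient methods we know at this sample size assume more, such as independent entries [17] or additional conditions on conditional covariances [8].

**Relation to techniques.** Repeated spectral steps on filtered residuals were used for Gaussian multi-index models in [4, 6]. Bakshi et al. [1] treat spread and sparse directions separately when certifying anti-concentration for product-like distributions. For general sub-Gaussian laws, the certificates of [5] and the comparison theorem of [21] are upper bounds, whereas we need lower bounds.

Our coupling uses Eldan's stochastic localization [9]. For log-concave laws, localization was applied to Gaussian comparison in [10]. Brazitikos [3] also controls an accumulated covariance and uses a separation argument to obtain one coupling for all directions. We have no log-concavity and use an entropy bound at each dyadic scale instead. Covering matrix averages by short samples is Maurey's empirical method, used for operator norms in [2]. The positive functionals in our calibration program are the pseudo-expectations of the sum-of-squares method.

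### 1.3 Organization and notation

Section 2 describes calibration, Section 3 presents the estimator and its analysis, and Section 4 gives the lower bound. Section 5 discusses limitations. All proofs are in the appendices.

We write $\|\cdot\|$ for the spectral norm, $\mathrm{sym}(A)=(A+A^\top)/2$, and $P_E$ for the orthogonal projection onto $E$. The law of $x$ is $\mu$. Absolute constants $C,c>0$ may change between occurrences. For a subspace $E$, $\mathrm{net}(E)$ is a $1/2$-net of its unit sphere of size at most $5^{\dim E}$. It is empty if $E=\{0\}$, and otherwise
$$
\max_{e\in\mathrm{net}(E)}\langle e,v\rangle\ge\tfrac12\|P_Ev\|_2 .
$$
Run times count arithmetic operations, and eigendecompositions are treated as exact.

## 2 Calibration of a sub-Gaussian design

The estimator needs a lower tail bound that holds jointly with control of the slopes fitted so far.

**Definition 2.1.** A *$(t,\alpha,\lambda)$-dictionary* assigns a finite set $\mathcal D(\mathbf u)$ of unit vectors to every $\mathbf u=(u_1,\dots,u_k)$ with $\sum_l\|u_l\|_2^2\le t^2$, so that every unit vector $v$ satisfies at least one of the following:

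- (a) $\langle v,e\rangle\ge\alpha$ for some $e\in\mathcal D(\mathbf u)$;
- (b) $\mathbb P\big(\langle v,x\rangle\ge t+\max_l|\langle u_l,x\rangle|\big)\ge e^{-\lambda}$.

**Theorem 2.2.** *Suppose that Assumption 1 holds, and let $t\ge1$ and $\delta\in(0,1/2)$. There is a randomized algorithm that draws at most $Ck^2(2d)^{C\eta^2t^2}/\delta$ unlabeled covariates and, with probability at least $1-\delta$, returns a $(t,\ c\eta^{-3}t^{-1},\ C\eta^2t^2)$-dictionary. Its run time, the size of each $\mathcal D(\mathbf u)$, and the time to list $\mathcal D(\mathbf u)$ are at most $K(d^{\eta^6t^2}/\delta)^C$, where $K$ depends only on $k,\eta,t$.*

*Proof.* See Appendix C. ∎

Taking $\mathbf u=0$ gives Theorem 1.3. For product designs, including the uniform and beta examples of [16], the dictionary is explicit.

**Proposition 2.3.** *If Assumption 1 holds and $x$ has independent coordinates, then the signed coordinate vectors together with the vectors $\pm u_l/\|u_l\|_2$, for $u_l\neq0$, form a $(t,\ c\eta^{-3}t^{-2},\ C\eta^2t^2)$-dictionary.*

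*Proof.* See Appendix C.1. ∎

The main ingredient of Theorem 2.2 is a form of Gaussian integration by parts that is valid for every sub-Gaussian law.

**Theorem 2.4.** *Under Assumption 1, there is a joint law of $x$, a vector $g\sim N(0,I_d)$, and a random $d\times d$ matrix $S$ such that*
$$
\mathbb E[x\,p(g)]=\mathbb E[S\,\nabla p(g)]\quad\text{for every polynomial }p, \tag{3}
$$
*with $\|S\|\le3\eta$ almost surely and $\mathrm{sym}(\mathbb ES)\succeq I/(80\eta)$.*

*Proof.* See Appendix B. ∎

By (3), shifting $g$ along $v$ moves the mean of $\langle v,x\rangle$ at a linear rate, which produces a tail, unless the shift changes the mean of $S$. Because $S$ is bounded, each shifted mean is close to an average of $O(\log d)$ draws. Polynomially many random averages therefore cover all of them.

## 3 Global convergence analysis of gradient descent

Fix $\epsilon\in(0,1)$, put $t=6\eta\sqrt k/\epsilon$, and take a $(t,\alpha,\lambda)$-dictionary from Section 2, with $\lambda\ge1$. Set
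$$
D_0=5k\eta^2\lambda^2,\qquad a=\min\{\epsilon\alpha,\ (8D_0)^{-1/2}\},\qquad H=\lceil k/a^2\rceil .
$$
For slopes $\mathbf u$ and a batch of observations, define
$$
\widehat M(\mathbf u)=\frac{\sum_i\phi_ix_ix_i^\top}{\sum_i\phi_i},\qquad
\phi_i=\min\Big\{e^{\lambda(y_i-\max_l\langle u_l,x_i\rangle)},\ \varpi\Big\}, \tag{4}
$$
where $\varpi$ is the dimension-free constant of Lemma D.1. Let $\widehat E(\mathbf u)$ be the span of the leading $\min\{d,\lceil4D_0\rceil\}$ eigenvectors of $\widehat M(\mathbf u)$.

**Algorithm 1 (Calibrated spectral initialization).** Split the observations into $H+1$ equal batches. Grow a tree from the root $\mathbf u=0$ as follows.

1. For each node $\mathbf u$ at depth $h<H$, compute $\widehat E(\mathbf u)$ from batch $h+1$.
2. For each $j\in[k]$ and each $e\in\mathcal D(2\mathbf u/\epsilon)\cup\mathrm{net}(\widehat E(\mathbf u))$, create a child by replacing $u_j$ with $u_j+ae$. Discard the child if $\|u_j+ae\|_2>2$.
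3. Once the tree is complete, pair every node with every vector of intercepts in $(\epsilon\mathbb Z\cap[-1,1])^k$. Return the pair $\beta^0$ with the smallest loss (2) on the last batch.

The first guarantee requires neither anti-concentration nor any separation of the pieces.

**Theorem 3.1.** *Suppose that Assumption 1 holds, and let $\delta\in(0,1/2)$. There are $K=K(k,\eta,\sigma,\epsilon)$ and $P=\mathrm{poly}(k,\eta,1/\epsilon)$ such that Algorithm 1, given $\lceil K(d+\log(1/\delta))\rceil$ observations, returns $\beta^0$ with*
$$
\mathbb E_x\big(f_{\beta^0}(x)-f_{\beta^\star}(x)\big)^2\le3k\epsilon^2
$$
*with probability at least $1-\delta$. The run time and the number of unlabeled covariates are $O((d/\delta)^P)$, with an implied constant depending only on $k,\eta,\sigma,\epsilon$. If $x$ has independent coordinates, no unlabeled covariates are used.*

**Theorem 3.2.** *Suppose that Assumptions 1 and 2 hold and that $\pi_{\min},\kappa>0$. There are $K<\infty$, $\varrho\in(0,1)$, $\epsilon>0$, and a constant step size, all independent of $d$, $n$, and $\delta$, for which the following holds. Let $n\ge K(d+\log(1/\delta))$. Run Algorithm 1 on part of the first half of the observations, and run GD from its output on the second half. With probability at least $1-\delta$, after relabeling the pieces, the iterates satisfy*
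$$
\|\beta^m-\beta^\star\|_2\le\varrho^m\|\beta^0-\beta^\star\|_2+K\sigma\sqrt{\frac{d\log(n/d)+\log(1/\delta)}{n}}\qquad\text{for all }m\in\mathbb N. \tag{5}
$$
*For fixed $\eta,\gamma,\zeta$, the exponent $P$ of the initialization is polynomial in $k$, $1/\pi_{\min}$, and $1/\kappa$.*

*Proof of Theorems 3.1 and 3.2.* See Appendix D. ∎

We note three points of comparison with the Gaussian theory.

- First, the order of $n$ in $d$ is optimal. Linear regression with a known Gaussian design already needs $\Omega(d)$ responses.
- Second, the ground truth need not be random or incoherent, and its slopes need not be linearly independent. One calibration serves all ground truths with the given bounds.
- Third, for phase retrieval of a unit vector we have $\kappa=2$, and Assumption 1 bounds $\pi_{\min}$ below in terms of $\eta$. Hence $O(d)$ measurements from any samplable ensemble satisfying Assumptions 1 and 2 suffice in polynomial time.

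## 4 Necessity of calibration

A statistical query algorithm with tolerance $\tau$ accesses the data by requesting expectations $\mathbb Eh(x,y)$ with $|h|\le1$. Each answer has error at most $\tau$, which models an empirical average over about $\tau^{-2}$ samples.

**Theorem 4.1.** *For every integer $q\ge1$ there are $k=e^{O(q)}$, $\eta$, and $\gamma$ such that, for all large $d$, there is a family of noiseless instances with the following properties.*

1. *Assumptions 1 and 2 hold with $\zeta=1/2$. The slopes are orthonormal, the intercepts are zero, and $\pi_{\min}=1/k$.*
2. *For every bounded $\phi$, $\mathbb E[\phi(y)x]=0$ and $\mathbb E[\phi(y)xx^\top]$ is a multiple of $I$.*
3. *A statistical query algorithm with tolerance $d^{-q}$ that estimates the slopes within distance $1/2$, with probability $2/3$ on every instance, makes $2^{d^{\Omega(1)}}$ queries.*

*Proof.* See Appendix E. ∎

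Part 2 shows that the moment matrix of [13] can carry no information even with infinitely many observations. Part 3 says that, in this model, the total sample exponent cannot be an absolute constant. Theorem 3.2 shows that all but $O(d)$ of the samples can be unlabeled.

## 5 Discussion

Sub-Gaussianity and anti-concentration suffice for global polynomial-time max-affine regression from linearly many responses, once the design can be sampled.

The result concerns complexity, and Algorithm 1 is not proposed as a practical method. Our bound on the constant in the number of responses is exponential in a polynomial of the model parameters. The constant in the run time is doubly exponential. The optimal growth of $P$ remains open. Finally, Theorem 4.1 is a statistical query bound and does not address algorithms outside that model, such as lattice reduction.

## A Tools

The following standard bounds limit how far a change of measure can move a sub-Gaussian vector.

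**Lemma A.1.** *Suppose that $\mathbb E_\mu e^{\langle u,x\rangle}\le e^{\eta^2\|u\|_2^2/2}$ for all $u$, and let $D=\mathrm{KL}(\nu\|\mu)$. Then, for every matrix $0\preceq A\preceq I$,*
$$
\|\mathbb E_\nu x\|_2^2\le2\eta^2D,\qquad \mathbb E_\nu\,x^\top Ax\le\eta^2(4D+2\operatorname{tr}A).
$$

*Proof.* We use $\mathbb E_\nu h\le D+\log\mathbb E_\mu e^h$. The choice $h(x)=\langle\mathbb E_\nu x,x\rangle/\eta^2$ gives the first bound. For the second, take $h(x)=x^\top Ax/(4\eta^2)$ and an independent standard Gaussian vector $G$. Then
$$
\mathbb E_\mu e^h=\mathbb Ee^{\langle A^{1/2}G,x\rangle/(\sqrt2\eta)}\le\mathbb Ee^{G^\top AG/4}=\det(I-A/2)^{-1/2}\le e^{\operatorname{tr}A/2}.\qquad∎
$$

We also use two earlier results. The first is needed only with unspecified dimension-free constants.

**Lemma A.2** ([16, Theorem 2.1]). *Under Assumptions 1 and 2, there are $\rho\in(0,1/4]$, $\varrho\in(0,1)$, $K$, and a step size, independent of $d,n,\delta$, with the following property. If $n\ge K(d\log(n/d)+\log(1/\delta))$ and $\max_j\|\beta_j^0-\beta_j^\star\|_2\le\kappa\rho$, then GD on (2) satisfies (5) with probability at least $1-\delta$. For fixed $\eta,\gamma,\zeta$, the quantity $1/\rho$ is at most polynomial in $k$ and $1/\pi_{\min}$.*

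**Lemma A.3** ([7, Proposition 3.1], specialized). *Fix $k$ and an even $m$. Let $\mathsf A$ be a law on $\mathbb R^k$ whose moments up to degree $m$ agree with those of $N(0,I_k)$. For $V\in\mathbb R^{d\times k}$ with orthonormal columns, let $\tilde x=V\xi+(I-VV^\top)G$, where $\xi\sim\mathsf A$ and $G\sim N(0,I_d)$ are independent. For large $d$, any fixed $h:\mathbb R^d\to[-1,1]$, and uniformly random $V$,*
$$
|\mathbb Eh(\tilde x)-\mathbb Eh(G)|\le C_{k,m}\,d^{-m/10}
$$
*except with probability $2^{-d^{\Omega(1)}}$ over $V$.*

## B Proof of Theorem 2.4

Call a joint law of $(x,g,S)$ *admissible* if $x\sim\mu$, $g\sim N(0,I)$, (3) holds, and $\|S\|\le3\eta$. Put $\tau=1/(40\eta)$ and $R=8\eta^2/\tau^2$.

Fix an ordered orthonormal basis, and let $P_r$ project onto its first $r$ vectors. In Steps 1–3 we construct an admissible law with
$$
\operatorname{tr}(P_r\,\mathbb ES)\ge\tfrac34\tau r\qquad\text{for all }r\in[d]. \tag{6}
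$$
In this appendix, $t$ denotes time.

**Step 1: The process.** Choose a finite $\sigma$-field such that the conditional expectation $\bar x$ of $x$ has covariance between $0.9I$ and $I$. By Jensen's inequality, $\bar x$ is $\eta$-sub-Gaussian. Let $p_0$ be its law, which has finite support.

Let $t_*=\lfloor\log_2d\rfloor+1$. For an integer $0\le\ell<t_*$ and $t\in[\ell,\ell+1)$, let $\Pi_t$ project onto the basis vectors with indices in $[2^\ell,2^{\ell+1})$. Then $\operatorname{tr}\Pi_t\le2^\ell$ and $\int_0^{t_*}\Pi_t\,dt=I$.

We evolve a probability vector $p_t$, with mean $m_t$ and covariance $\Sigma_t$, together with a matrix $Q_t$ started at $0$. Define
$$
Y_t=(RI-Q_t)^{-1/2}\Sigma_t\Pi_t,\qquad H_t=(I+Y_t^\top Y_t)^{-1/2}\Pi_t,\qquad N_t=\Sigma_tH_t .
$$
Since $Y_t^\top Y_t$ commutes with $\Pi_t$, the matrix $H_t$ is symmetric and $0\preceq H_t\preceq\Pi_t$. For a standard Brownian motion $W$ in $\mathbb R^d$ and each support point $\xi$, let
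$$
dp_t(\xi)=\tau\,p_t(\xi)\langle\xi-m_t,H_t\,dW_t\rangle,\qquad dQ_t=N_tN_t^\top dt .
$$
On each unit time interval, the coefficients are smooth while $Q_t\prec RI$, and $p_t$ remains a probability vector. Moreover,
$$
Z_t:=(RI-Q_t)^{-1/2}N_tN_t^\top(RI-Q_t)^{-1/2}=Y_t(I+Y_t^\top Y_t)^{-1}Y_t^\top\preceq I. \tag{7}
$$
Hence $RI-Q_t\succeq Re^{-t}I$, and the solution exists up to time $t_*$. It satisfies $dm_t=\tau N_t\,dW_t$ and $\mathbb E\Sigma_t=\Sigma_0-\mathbb Em_tm_t^\top\preceq I$.

**Step 2: Admissibility.** Set
$$
g=\int_0^{t_*}\Pi_t\,dW_t\sim N(0,I),\qquad S=\tau\int_0^{t_*}N_t\,dt .
$$
Given $W$, draw $\bar x$ from $p_{t_*}$, and then draw $x$ from its conditional law given $\bar x$. Then $x\sim\mu$ and $\mathbb E[x\mid W]=m_{t_*}$. The Clark–Ocone formula reads
$$
p(g)=\mathbb Ep(g)+\int_0^{t_*}\big\langle\mathbb E[\nabla p(g)\mid\mathcal F_t],\Pi_t\,dW_t\big\rangle .
$$
Itô's isometry and $N_t\Pi_t=N_t$ now give (3). For unit vectors $u,w$,
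$$
|u^\top Sw|\le\tau\,(u^\top Q_{t_*}u)^{1/2}\Big(\int_0^{t_*}\|\Pi_tw\|_2^2\,dt\Big)^{1/2}\le\tau\sqrt R\le3\eta .
$$

**Step 3: Proof of (6).** For $t\le\ell+1$, Itô's formula gives
$$
\mathbb E\,\mathrm{KL}(p_t\|p_0)=\frac{\tau^2}2\int_0^t\mathbb E\operatorname{tr}(H_{t'}^2\Sigma_{t'})\,dt'\le\frac{\tau^2}2\int_0^t\operatorname{tr}\Pi_{t'}\,dt'\le\tau^22^\ell . \tag{8}
$$
By Lemma A.1,
$$
\tau^2\,\mathbb E\operatorname{tr}Q_t=\mathbb E\|m_t\|_2^2\le2\eta^2\tau^22^\ell . \tag{9}
$$

Put $B_t=\Pi_t-H_t$. Then $\operatorname{tr}B_t^2\le\operatorname{tr}(\Pi_t-H_t^2)=\operatorname{tr}Z_t$. Compute this trace in an eigenbasis of $Q_t$. At most $2\operatorname{tr}Q_t/R$ eigenvalues exceed $R/2$, and each corresponding diagonal entry of $Z_t$ is at most $1$ by (7). The remaining entries sum to at most $2\operatorname{tr}(N_tN_t^\top)/R$. Therefore (9) yields
$$
\int_\ell^{\ell+1}\mathbb E\operatorname{tr}B_t^2\,dt\le\frac4R\,\mathbb E\operatorname{tr}Q_{\ell+1}\le\tau^22^\ell .
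$$
Apply Lemma A.1 pathwise with $\nu=p_t$ and $A=B_t^2$. Together with (8), this gives
$$
\int_\ell^{\ell+1}\mathbb E\operatorname{tr}(B_t\Sigma_tB_t)\,dt\le6\eta^2\tau^22^\ell .
$$

Let $P'=P_r\Pi_\ell$. For $t\in[\ell,\ell+1)$,
$$
\operatorname{tr}(P_rN_t)=\operatorname{tr}(P'\Sigma_t)-\operatorname{tr}(P'\Sigma_tB_t),\qquad
|\operatorname{tr}(P'\Sigma_tB_t)|^2\le\operatorname{tr}(P'\Sigma_t)\operatorname{tr}(B_t\Sigma_tB_t).
$$
By (9) and the Cauchy–Schwarz inequality,
$$
\int_\ell^{\ell+1}\mathbb E\operatorname{tr}(P_rN_t)\,dt\ge0.9\operatorname{tr}P'-(2\eta^2\tau^2+\sqrt6\,\eta\tau)2^\ell\ge0.9\operatorname{tr}P'-0.07\cdot2^\ell .
$$
Only the stages with $2^\ell\le r$ contribute to $\operatorname{tr}(P_r\mathbb ES)$, and their values of $2^\ell$ sum to at most $2r$. This proves (6).

**Step 4: One coupling for all directions.** Given $A\succeq0$, use its eigenbasis in decreasing order of eigenvalues. Then $A$ is a nonnegative combination of the $P_r$. By (6), some admissible law has $\operatorname{tr}(A\,\mathbb ES)\ge\frac34\tau\operatorname{tr}A$.

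Mixtures of admissible laws are admissible, so the attainable matrices $\mathrm{sym}(\mathbb ES)$ form a convex set. Suppose that this set missed the open convex set $\{X:X\succ\tau I/2\}$. Separation would give a nonzero $A\succeq0$ with $\operatorname{tr}(A\,\mathbb ES)\le\frac12\tau\operatorname{tr}A$ for every admissible law, a contradiction. Since $\tau/2=1/(80\eta)$, the proof is complete. ∎

## C Proof of Theorem 2.2

Let $s=C_0\eta t$, where $C_0$ is a sufficiently large absolute constant. Put $\iota=e^{-s^2}$ and $c_0=1/(200\eta)$, and let $J$ be the least even integer with $J\ge60s^2$. Let $\mathcal P_J$ be the space of polynomials on $\mathbb R^d$ of degree at most $J$, with norm $\|p\|_{L^2}=(\mathbb Ep(g)^2)^{1/2}$.

Write $\Phi_w(g)=e^{\langle w,g\rangle-\|w\|_2^2/2}$, so that $\|\Phi_w\|_{L^2}=e^{\|w\|_2^2/2}$. For $\|w\|_2=s$, define
$$
F_w(g)=e^{-s^2/2}\sum_{j\le J}\frac{\langle w,g\rangle^j}{j!},
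$$
and let $F_w^-$ be the same sum over $j\le J-1$. Thus $\nabla F_w=wF_w^-$. For $j\ge J$, the $j$th term of the exponential series has norm at most $(\sqrt2es/\sqrt j)^j\le2^{-j}$. Hence
$$
\|F_w-\Phi_w\|_{L^2}\le\iota,\qquad\|F_w^--\Phi_w\|_{L^2}\le\iota,\qquad\|F_w\|_{L^2}\le2e^{s^2/2}. \tag{10}
$$
An even-degree Taylor polynomial of the exponential is positive on $\mathbb R$. Therefore $F_w$ is a sum of squares of elements of $\mathcal P_{J/2}$.

The next lemma shows that a bounded functional responds to shifts in only a bounded number of directions.

**Lemma C.1.** *Let $\Lambda$ be a linear functional on $\mathcal P_J$ with $|\Lambda[p]|\le b\|p\|_{L^2}$. One can compute, in time polynomial in $\dim\mathcal P_J$, a subspace $E=E(\Lambda)$ of dimension at most $Js^2e^{3s^2}$ such that*
$$
|\Lambda[F_w]-\Lambda[1]|\le2b(\iota+\|P_Ew\|_2)\qquad\text{whenever }\|w\|_2=s\text{ and }\|P_Ew\|_2\le1 .
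$$

*Proof.* Write $\Lambda[p]=\mathbb E[\varphi(g)p(g)]$ with $\varphi\in\mathcal P_J$ and $\|\varphi\|_{L^2}\le b$. By the Hermite expansion, the matrix $\mathbb E\nabla\varphi\nabla\varphi^\top$ has trace at most $Jb^2$. Let $E$ be the span of its eigenvectors with eigenvalues above $b^2e^{-3s^2}/s^2$. This gives the dimension bound.

Put $q(w)=\mathbb E[\varphi\Phi_w]=\mathbb E\varphi(g+w)$. Then $q(0)=\Lambda[1]$, and $|\Lambda[F_w]-q(w)|\le b\iota$ by (10). Let $w^\perp=w-P_Ew$. At any point $w'$ between $P_Ew$ and $w$,
$$
|\langle\nabla q(w'),w^\perp\rangle|=|\mathbb E[\langle\nabla\varphi,w^\perp\rangle\Phi_{w'}]|\le be^{-3s^2/2}e^{s^2/2}=b\iota .
$$
Thus $|q(w)-q(P_Ew)|\le b\iota$. Finally,
$$
|q(P_Ew)-q(0)|\le b\big(e^{\|P_Ew\|_2^2}-1\big)^{1/2}\le2b\|P_Ew\|_2.\qquad∎
$$

**Step 1: A semidefinite program.** Draw unlabeled covariates $x_1,\dots,x_N$ and independent standard Gaussian vectors $g_1,\dots,g_N$, where $N=\lceil Ck^2(2d)^{Cs^2}/\delta\rceil$. Write $\operatorname{av}$ for the average over $i\in[N]$.

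Find matrices $S_i$ and linear functionals $L_i$ on $\mathcal P_J$ such that each $L_i$ is nonnegative on squares of elements of $\mathcal P_{J/2}$ and, for all $p\in\mathcal P_J$,
$$
\|S_i\|\le4\eta,\qquad\mathrm{sym}(\operatorname{av}S_i)\succeq2c_0I, \tag{11}
$$
$$
\operatorname{av}L_i[p]^2\le2\|p\|_{L^2}^2,\qquad|\operatorname{av}L_i[p]-\mathbb Ep(g)|\le\iota\|p\|_{L^2}, \tag{12}
$$
$$
\big\|\operatorname{av}\big(x_iL_i[p]-S_i\nabla p(g_i)\big)\big\|_2\le\iota\|p\|_{L^2}. \tag{13}
$$
In the orthonormal Hermite basis, these are semidefinite and spectral norm constraints of size polynomial in $N$.

With probability at least $1-\delta/2$, the program is feasible and the following hold:

- (i) $\operatorname{av}p(g_i)^2\le2\|p\|_{L^2}^2$ and $|\operatorname{av}p(g_i)-\mathbb Ep(g)|\le\iota\|p\|_{L^2}$ for all $p\in\mathcal P_J$.
- (ii) $\operatorname{av}\langle v,x_i\rangle^2\le2$ and $\operatorname{av}\langle v,x_i\rangle^4\le C\eta^4$ for all unit vectors $v$.
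- (iii) The empirical and true probabilities of every intersection of $2k$ half-spaces differ by at most $e^{-3s^2}$.

For feasibility, take the coupling of Theorem 2.4 and set
$$
L_i[p]=\mathbb E[p(g)\mid x=x_i],\qquad S_i=\mathbb E[S\mid g=g_i].
$$
Positivity and the bound on $\|S_i\|$ are immediate. By Jensen's inequality and (3), the remaining constraints hold with slack at least $\iota$ when averages are replaced by expectations.

The arrays being averaged in (11)–(13), (i), and (ii) have at most $(2d)^{CJ}$ entries. Each summand has variance at most $(C\eta)^{8}C^J$, because normalized Hermite polynomials in $\mathcal P_J$ have fourth moment at most $9^J$. By Chebyshev's inequality, all these averages are within $\iota/2$ of their means in Frobenius norm with probability at least $1-\delta/4$. Property (iii) follows from the Vapnik–Chervonenkis inequality.

Adding a small multiple of the Gaussian expectation to each $L_i$ makes positivity strict as well. The feasible set then contains a ball of radius $N^{-C}$, so the ellipsoid method finds a feasible point in polynomial time. From now on, we work with an arbitrary feasible point.

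**Step 2: The dictionary.** For $\|w\|_2=s$, define
$$
Z_w=\operatorname{av}F_w(g_i),\qquad\bar S_w=\frac{\operatorname{av}(F_w(g_i)S_i)}{Z_w},\qquad\bar S_0=\operatorname{av}S_i .
$$
By (i) and (10), $|Z_w-1|\le3e^{-s^2/2}$ and $\operatorname{av}F_w(g_i)^2/Z_w^2\le e^{2s^2}$.

Let $m=\lceil C\eta^4\log(4d)\rceil$ and $B=m^{-1}\sum_{l\le m}S_{i_l}$. Suppose first that the indices are drawn independently with probabilities proportional to $F_w(g_i)$. The matrix Hoeffding inequality [20] gives $\|B-\bar S_w\|\le c_0/16$ with probability at least $1/2$. The likelihood ratio of this index distribution to the uniform one has second moment at most $e^{2s^2m}$. By Cauchy–Schwarz, the same event has probability at least $e^{-2s^2m}/4$ under *uniform* indices.

The set $\{\bar S_w:\|w\|_2=s\}$ contains a $c_0/16$-net of itself, in spectral norm, of size at most $(C\eta^2)^{d^2}$. Draw
$$
\big\lceil Ce^{2s^2m}\big(d^2\log(2\eta)+\log(1/\delta)\big)\big\rceil
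$$
independent averages $B$ with uniform indices. By a union bound, with probability at least $1-\delta/2$, every $\bar S_w$ is within $c_0/8$ of one of them.

For each $B$, let $a_B,b_B$ be leading left and right singular vectors of $B-\bar S_0$. For a given $\mathbf u$, put $r(x)=\max_l|\langle u_l,x\rangle|$. Define
$$
\Lambda_B[p]=\operatorname{av}\big(a_B^\top S_ib_B\ p(g_i)\big),\qquad\Lambda_{\mathbf u}[p]=\operatorname{av}\big(r(x_i)L_i[p]\big).
$$
By (11) and (i), Lemma C.1 applies to $\Lambda_B$ with $b=6\eta$. By (12) and (ii), it applies to $\Lambda_{\mathbf u}$ with $b=2t$. We output
$$
\mathcal D(\mathbf u)=\mathrm{net}(E(\Lambda_{\mathbf u}))\cup\bigcup_B\mathrm{net}(E(\Lambda_B)).
$$
The stated bounds on size and time follow from $e^{2s^2m}\le(4d)^{C\eta^6t^2}$.

**Step 3: The dichotomy.** Fix $\mathbf u$ and a unit vector $v$, and put $w=sv$.

*Case 1: $\|\bar S_w-\bar S_0\|>c_0$.* Choose $B$ within $c_0/8$ of $\bar S_w$. Then $a_B^\top(\bar S_w-\bar S_0)b_B\ge3c_0/4$, and so
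$$
\Lambda_B[F_w]-\Lambda_B[1]\ge3c_0/4-4\eta|Z_w-1|\ge c_0/2 .
$$
Lemma C.1 forces $\|P_{E(\Lambda_B)}w\|_2\ge c/\eta^2$. Hence (a) holds with $\alpha=c/(\eta^3t)$.

*Case 2: $\|P_{E(\Lambda_{\mathbf u})}w\|_2>1$.* Some $e\in\mathcal D(\mathbf u)$ has $\langle v,e\rangle\ge1/(2s)$, so (a) holds again.

*Case 3: neither of the above.* Put $\omega_i=L_i[F_w]$, which is nonnegative because $F_w$ is a sum of squares. By (10) and (12), $\operatorname{av}\omega_i\le2$ and $\operatorname{av}\omega_i^2\le8e^{s^2}$. Lemma C.1 gives
$$
\operatorname{av}\big(\omega_ir(x_i)\big)\le2t+4t(\iota+1)\le7t .
$$
By (11), $v^\top\bar S_wv\ge c_0$. Using (13), then (10) and (i), we obtain for large $C_0$
$$
\begin{aligned}
\operatorname{av}\big(\omega_i\langle v,x_i\rangle\big)
&\ge s\,v^\top\operatorname{av}\big(F_w^-(g_i)S_i\big)v-2e^{-s^2/2}\\
&\ge s\,v^\top\bar S_wv-C\eta se^{-s^2/2}\ \ge\ sc_0-1\ \ge\ 10t .
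\end{aligned}
$$
Thus $X_i=\langle v,x_i\rangle-r(x_i)-t$ satisfies $\operatorname{av}(\omega_iX_i)\ge t\ge1$. Since $(X_i)_+\le|\langle v,x_i\rangle|$, Hölder's inequality gives
$$
1\le\big(\operatorname{av}\omega_i^2\big)^{1/2}\big(\operatorname{av}\langle v,x_i\rangle^4\big)^{1/4}\big(\operatorname{av}\mathbb 1\{X_i\ge0\}\big)^{1/4}. \tag{14}
$$
The event in (b) therefore has empirical probability at least $c\eta^{-4}e^{-2s^2}\ge2e^{-3s^2}$. It is an intersection of $2k$ half-spaces, so (iii) yields (b) with $\lambda=3s^2$. ∎

### C.1 Proof of Proposition 2.3

Suppose that (a) fails with $\alpha=c\eta^{-3}t^{-2}$. Then $\|v\|_\infty<\alpha$ and $|\langle v,u_l\rangle|\le\alpha\|u_l\|_2$ for all $l$. Let $s=6t$ and $d\nu\propto e^{s\langle v,x\rangle}d\mu$, which is a product measure.

The cumulant generating function of each coordinate has third derivative $O(\eta^3)$ on $[-1/\eta,1/\eta]$. For small $c$, it follows that
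$$
\|\mathbb E_\nu x-sv\|_2\le C\eta^3s^2\alpha\le1,\qquad\mathrm{Cov}_\nu(x)\preceq2I .
$$
Hence $\mathbb E_\nu\langle u_l,x\rangle^2\le\big(2+(s\alpha+1)^2\big)\|u_l\|_2^2$, and so $\mathbb E_\nu r(x)\le3t$. Consequently,
$$
\mathbb E_\nu[\langle v,x\rangle-r(x)-t]\ge s-1-4t\ge1 .
$$
The density $d\nu/d\mu$ has second moment at most $e^{2\eta^2s^2}$. The population version of (14) now gives (b). ∎

## D Proof of Theorems 3.1 and 3.2

For slopes $\mathbf u$, write $v_l=\theta_l^\star-u_l$ and $\Delta(x)=f_{\beta^\star}(x)-\max_l\langle u_l,x\rangle$. For every $j$,
$$
\langle v_j,x\rangle-1-2\max_l|\langle u_l,x\rangle|\ \le\ \Delta(x)\ \le\ 1+\max_l\langle v_l,x\rangle . \tag{15}
$$
Put $T=5\eta\sqrt k$. The following lemma analyzes the spectral step.

**Lemma D.1.** *There are $\varpi$ and $K$, depending only on $k,\eta,\sigma,\lambda$, for which the following holds. Fix $\mathbf u$ with $\max_l\|v_l\|_2\le1$ and $\mathbb P(\Delta\ge T)\ge e^{-\lambda}$. Given a batch of at least $K(d+\log(1/\delta))$ observations, with probability at least $1-\delta$ there are $l\in[k]$ and $e\in\mathrm{net}(\widehat E(\mathbf u))$ with $\langle v_l,e\rangle\ge(8D_0)^{-1/2}$.*

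*Proof.* Let $d\nu\propto e^{\lambda\Delta}d\mu$, $M=\mathbb E_\nu xx^\top$, and $D=\mathrm{KL}(\nu\|\mu)$. By hypothesis, $\log\mathbb Ee^{\lambda\Delta}\ge\lambda(T-1)$. Together with (15), this gives
$$
0\le D=\lambda\,\mathbb E_\nu\Delta-\log\mathbb Ee^{\lambda\Delta}\le\lambda\Big(\big(\textstyle\sum_lv_l^\top Mv_l\big)^{1/2}-(T-2)\Big). \tag{16}
$$
Since $T-2\ge3\eta\sqrt k$, some $l$ has $v_l^\top Mv_l\ge9\eta^2$.

Lemma A.1 gives $\|M\|\le\eta^2(4D+2)$. Then (16) implies $D^2\le k\eta^2\lambda^2(4D+2)$, so $D\le D_0$. Applying Lemma A.1 to a spectral projection of $M$ shows that at most $4D_0$ eigenvalues of $M$ exceed $3\eta^2$.

We next show that $\|\widehat M-M\|\le1$. Let $\psi=e^{\lambda(\Delta+z)}$ and $\phi=\min\{\psi,\varpi\}$. Since the noise is independent of $x$, it cancels in the ratio:
$$
M=\frac{\mathbb E[\psi xx^\top]}{\mathbb E\psi},\qquad\mathbb E\psi\ge1,\qquad\mathbb E\psi^4\le\Gamma:=ke^{4\lambda+8\lambda^2(\eta^2+\sigma^2)} .
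$$
Put $\epsilon_1=c/(\eta^2D_0)$ and $\varpi=C\eta^2\sqrt\Gamma/\epsilon_1$. Because $0\le\psi-\phi\le\psi^2/\varpi$, replacing $\psi$ with $\phi$ changes the numerator and the denominator by at most $\epsilon_1$ each.

The vector $\sqrt\phi\,x$ has sub-Gaussian norm at most $C\eta\sqrt\varpi$. By Bernstein's inequality and a net argument [22, Section 4.6], a batch of $C\eta^4\varpi^2\epsilon_1^{-2}(d+\log(1/\delta))$ observations estimates both $\mathbb E[\phi xx^\top]$ and $\mathbb E\phi$ within $\epsilon_1$, with probability at least $1-\delta$. On this event,
$$
\|\widehat M-M\|\le\frac{2\epsilon_1(1+\|M\|)}{1-2\epsilon_1}\le1 .
$$
The eigenvalues of $\widehat M$ on $\widehat E^\perp$ are therefore at most $4\eta^2$, and
$$
8\eta^2\le v_l^\top\widehat Mv_l\le4\eta^2+\eta^2(4D_0+3)\|P_{\widehat E}v_l\|_2^2 .
$$
Thus $\|P_{\widehat E}v_l\|_2^2\ge1/(2D_0)$. Passing to the net loses at most a factor of $2$ in the norm. ∎

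**Step 1: Every inaccurate node has a better child.** Condition on a valid dictionary. Consider a node with $\max_l\|v_l\|_2\le1$ and $\|v_j\|_2>\epsilon$ for some $j$. Since $\sum_l\|2u_l/\epsilon\|_2^2\le16k/\epsilon^2\le t^2$, Definition 2.1 applies to $2\mathbf u/\epsilon$ and $v=v_j/\|v_j\|_2$.

If (a) holds, some dictionary vector $e$ has $\langle v_j,e\rangle\ge\epsilon\alpha\ge a$. If (b) holds, then on its event
$$
\langle v_j,x\rangle\ge\epsilon t+2\max_l|\langle u_l,x\rangle| ,
$$
and (15) gives $\Delta\ge\epsilon t-1\ge T$. Lemma D.1 then provides $l$ and $e$ with $\langle v_l,e\rangle\ge a$.

In either case, some child replaces one error vector $v_l$ with $v_l-ae$, where
$$
\|v_l-ae\|_2^2\le\|v_l\|_2^2-a^2 .
$$
This child still satisfies $\max_l\|v_l\|_2\le1$, so it is not discarded.

**Step 2: The tree contains an accurate node.** Follow such children from the root, breaking ties by a fixed rule. The node at depth $h$ depends only on the dictionary and the first $h$ batches, so it is independent of batch $h+1$. Apply Lemma D.1 with failure probability $\delta/(3H)$ at each depth.

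The potential $\sum_l\|v_l\|_2^2$ starts at no more than $k$ and drops by at least $a^2$ at each step. The path therefore reaches a node with $\max_l\|v_l\|_2\le\epsilon$ by depth $H$.

Since $H=\mathrm{poly}(k,\eta,1/\epsilon)$, Theorem 2.2 or Proposition 2.3 bounds the number of candidates and the run time by $O((d/\delta)^P)$.

**Step 3: Selection.** With the nearest intercepts, the accurate node gives a candidate $\beta$ with
$$
\mathbb E(f_\beta-f_{\beta^\star})^2\le\sum_l\|\beta_l-\beta_l^\star\|_2^2\le2k\epsilon^2 .
$$
For every candidate, $y-f_\beta(x)$ has sub-Gaussian norm at most $C(k\eta+\sigma)$ and second moment $\mathbb E(f_\beta-f_{\beta^\star})^2+\mathbb Ez^2$. By Bernstein's inequality and a union bound, $K\log(2d/\delta)$ fresh observations estimate all these second moments within $k\epsilon^2/2$, with probability at least $1-\delta/3$. The selected candidate then has error at most $3k\epsilon^2$. Allowing failure probability $\delta/3$ for calibration proves Theorem 3.1.

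**Step 4: Entering the basin of GD.** Let $\pi=\pi_{\min}/k$ and $\epsilon_0=\gamma^{-1}(\pi/2)^{1/\zeta}$. For each $j$ there is an $l$ such that, with probability at least $\pi$, piece $j$ of $\beta^\star$ and piece $l$ of $\beta^0$ are both maximal. On this event,
$$
f_{\beta^0}-f_{\beta^\star}=\langle v,x\rangle+w,\qquad[v;w]=\beta_l^0-\beta_j^\star .
$$
By Assumption 2, $(\langle v,x\rangle+w)^2\ge\epsilon_0\|v\|_2^2$ outside an event of probability at most $\pi/2$. This and the triangle inequality in $L^2$ give
$$
\tfrac12\pi\epsilon_0\|v\|_2^2\le3k\epsilon^2,\qquad|w|\sqrt\pi\le\sqrt{3k}\,\epsilon+\|v\|_2 .
$$
Take $\epsilon=c\,\kappa\rho\,\pi\sqrt{\min\{\epsilon_0,1\}/k}$, with $\rho$ from Lemma A.2. Then $\|\beta_l^0-\beta_j^\star\|_2\le\kappa\rho\le\kappa/4$. The true slopes are $\kappa$-separated, so $j\mapsto l$ is a permutation. Lemma A.2 now proves Theorem 3.2. ∎

## E Proof of Theorem 4.1

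Let $m=10q+2$.

**Step 1: Gaussian moments on a level set of the maximum.** The Gauss–Hermite law with $m+1$ nodes matches the moments of $N(0,1)$ up to degree $2m+1$. Let $L>0$ be its largest node. The weight of this node is $1/\sum_{j\le m}h_j(L)^2$, where the $h_j$ are the normalized Hermite polynomials. It is at least $e^{-Cm}$, by $L\le2\sqrt{m+1}$ and Cramér's bound $h_j(L)^2\le2e^{L^2/2}$.

Choose $r=e^{O(m)}$ so that $r$ independent draws contain $L$ with probability $p\ge1/2$. Take $k=(2m+1)r$ independent draws, divided into $2m+1$ groups of size $r$. Let $\chi_i=1$ if group $i$ does not contain $L$, and $\chi_i=-(1-p)/p$ otherwise. Then $\mathbb E\chi_i=0$ and $|\chi_i|\le1$.

Reweighting the product law by $1-\prod_i\chi_i$ gives a probability law $\mathsf A_0$ supported on
$$
\Omega=\{\xi\in[-L,L]^k:\max_j\xi_j=L\}.
$$
A monomial of degree at most $2m$ omits some group. Hence $\mathsf A_0$ matches the moments of $N(0,I_k)$ up to degree $2m$.

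**Step 2: A bounded density.** Let $\mathcal H$ be the space of polynomials of degree at most $m$ with Gaussian mean zero. If $\varphi\in\mathcal H$ is nonpositive on $\Omega$, then it vanishes $\mathsf A_0$-almost surely. Its Gaussian second moment is then zero, so $\varphi=0$.

It follows that the convex function $\varphi\mapsto\int_\Omega e^\varphi$, taken with surface measure, tends to infinity along every ray in $\mathcal H$. It therefore has a minimizer. By the first-order condition, the density proportional to $e^\varphi$ at the minimizer matches Gaussian moments up to degree $m$. Averaging over coordinate permutations gives an exchangeable law $\mathsf A$ with the same moments and a bounded density on $\Omega$.

**Step 3: The instances.** Let $\tilde x=V\xi+(I-VV^\top)G$ be as in Lemma A.3. Let $R$ be independent and uniform on $[R_0,2R_0]$, where $R_0$ is chosen so that $\mathbb ER^2=1$. Set $x=R\tilde x$, and take the columns of $V$ as the slopes.

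Then $y=LR$ is independent of the centered isotropic vector $\tilde x$, which proves part 2. Assumption 1 holds with $\eta$ independent of $d$, because $R$ and $\xi$ are bounded. Exchangeability gives $\pi_{\min}=1/k$.

For anti-concentration, note that $R\xi$ has a bounded, compactly supported density on $\mathbb R^k$. Indeed, on each face of $\Omega$ the map $(R,\xi)\mapsto R\xi$ has Jacobian $LR^{k-1}$. Write a unit vector as $v=Vv'+v^\perp$ with $V^\top v^\perp=0$. The density of $N(0,R^2)$ is at most twice that of $N(0,4R_0^2)$. Hence the density of $\langle v,x\rangle$ is at most twice that of
$$
\langle v',R\xi\rangle+2R_0\|v^\perp\|_2\,G_0 ,
$$
where $G_0$ is an independent standard normal variable. One of $\|v'\|_2$ and $\|v^\perp\|_2$ is at least $1/\sqrt2$, so one of these independent summands has a density bounded uniformly in $v$ and $d$. Assumption 2 follows with $\zeta=1/2$, which proves part 1.

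**Step 4: The query bound.** A query $h(x,y)$ has expectation $\mathbb E\tilde h(\tilde x)$, where $\tilde h(\tilde x)=\mathbb E_Rh(R\tilde x,LR)$. Consider the oracle that always answers $\mathbb E\tilde h(G)$. Its answers do not depend on $V$, and so neither do the queries or the output.

For large $d$ we have $C_{k,m}d^{-m/10}\le d^{-q}$. Suppose that there are at most $2^{d^c}$ queries, for a sufficiently small $c>0$. By Lemma A.3 and a union bound, all answers are valid with probability $1-o(1)$ over a uniformly random $V$. An output independent of $V$ lies within distance $1/2$ of a column of $V$ with probability $o(1)$. This proves part 3. ∎
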